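# A Vapnik–Chervonenkis inequality for regression with functional data under Gaussian long memory conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider observations that are measurable functions of jointly Gaussian vectors, of finite or infinite dimension, whose canonical correlations at lag $k$ are $O(k^{-\gamma})$ with $0<\gamma<1$. We prove a local exponential inequality for the empirical process over any bounded class of Vapnik–Chervonenkis type. It is dimension free and needs no mixing, density, smoothness or bracketing condition. For classes of sets it is optimal up to logarithmic factors when the expected counts exceed the dimension of the class. We deduce uniform rates for kernel regression with a bounded response and weights in such a class, and the asymptotic equicontinuity of the empirical process for every Hermite rank.

*Key words:* Nonparametric regression operator, Functional data, Long memory process, Empirical process, Vapnik–Chervonenkis class

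## 1 Introduction

Samples of curves are commonly analysed by local averaging (Ferraty and Vieu, 2006). The bandwidth, and often the semi-metric, are chosen from the data. One therefore needs error bounds that hold simultaneously over a large family of small neighbourhoods. For independent observations they come from the inequality of Vapnik and Chervonenkis (1971), VC for short, and from its local versions (Talagrand, 1994). These underlie the uniform rates of Einmahl and Mason (2005) and, for curves, of Kara-Zaitri et al. (2017).

Data recorded in time often have long memory: their correlations decrease like $k^{-\gamma}$ with $0<\gamma<1$. The classical model is a function of a Gaussian process (Beran, 1994). Its basic examples, such as fractional Gaussian noise, are not strongly mixing. They thus escape the VC bounds of Yu (1994) and the inequalities of Deb and Mukherjee (2024) for slowly mixing data. Adams and Nobel (2010) proved the uniform law of large numbers for VC classes under ergodicity, without any rate.

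In finite dimension, Dehling and Taqqu (1989) found the limit of the empirical process indexed by half-lines. Arcones (1994) and Buchsteiner (2018) treated classes satisfying bracketing conditions. Moment bounds of a fixed order for one function can be found in Taqqu (1977), Bardet and Surgailis (2013) and Milesis and Zheng (2026). These results do not give a VC inequality, since bracketing numbers are not bounded in terms of the VC dimension (Alon et al., 1987).

In infinite dimension, Benhenni et al. (2008) studied the pointwise and uniform consistency of the kernel regression estimator under covariance conditions. They left open the rates and their optimality, and pointed to large deviation inequalities as a possible tool. A difficulty specific to this setting is that the law of two observations may be singular with respect to the product of its marginals at every lag.

We prove a local VC inequality for the Gaussian model. For a class $\mathcal C$ of VC dimension $V$ whose sets have probability at most $\mu$, and with $\ell=\log(e/\mu)$, it gives

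$$
\mathbb E\sup_{E\in\mathcal C}\Big|\sum_{i=1}^n 1_E(X_i)-n\mathbb P(X\in E)\Big|\le C\Big(\sqrt{Vn\mu\ell}+V\ell+n\mu\ell\sqrt{V/n^{\gamma}}+V^{1/\gamma}\Big).\tag{1}
$$

The first two terms are those of $n$ independent observations. Memory adds a term proportional to $\mu\ell$ rather than $\sqrt\mu$, and a term that does not depend on $n$. For fixed $V$, all the sets of the class are therefore visited with the right order of frequency down to probability $C\log n/n$, as under independence.

Section 2 describes the model and the estimator. Section 3 states the inequality, its optimality and its consequences. Section 4 contains the proofs.

## 2 Problem of interest

Let $(X_i,Y_i)$, $1\le i\le n$, be distributed as a pair $(X,Y)$ with values in $H\times\mathbb R$, where $(H,d)$ is a semi-metric space. Put $r(x)=\mathbb E(Y|X=x)$. For a measurable weight $w:H\to[0,1]$ define, with $0/0=0$,

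$$
\widehat r_w=\frac{\sum_iY_iw(X_i)}{\sum_iw(X_i)},\qquad \varphi_w=\mathbb Ew(X),\qquad r_w=\frac{\mathbb E(r(X)w(X))}{\varphi_w}.
$$

The Nadaraya–Watson estimator at $x$ corresponds to $w=K(d(x,\cdot)/h)$. If $K$ vanishes outside $[0,1]$, $\varphi_w>0$ and $r$ is $\beta$-Hölder, then $r_w-r(x)=O(h^\beta)$ whatever the dependence. The problem is to bound $\widehat r_w-r_w$ uniformly in $w$.

Let $P$ be the law of a sequence of independent $N(0,1)$ variables. We assume that

$$(X_i,Y_i)=\Psi(Z_i),$$

where $\Psi$ is measurable and $Z_1,\dots,Z_n$ are jointly Gaussian, each with law $P$. The errors $Y_i-r(X_i)$ need not be independent of the covariates. For a function $f$ on $\mathbb R^{\mathbb N}$ put

$$S(f)=\sum_{i=1}^n\big(f(Z_i)-Pf\big).$$

Regarding $w(X)$ and $Yw(X)$ as functions of $Z$, we have

$$n\varphi_w(\widehat r_w-r_w)=S(Yw(X))-\widehat r_w\,S(w(X)).\tag{2}$$

We must therefore control $S$ over classes of functions with a small $L^1(P)$ norm.

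The dependence is measured by canonical correlations. For $i\ne j$, let $\rho_{ij}$ be the supremum of the correlations between a finite linear combination of coordinates of $Z_i$ and one of $Z_j$. We set $\rho_{ii}=0$.

## 3 Main results

*About the dependence:* for some $0<\gamma<1$ and $A\ge1$,

$$\#\{j:\rho_{ij}\ge u\}\le Au^{-1/\gamma}\quad\text{for all } i \text{ and all } u>0.\tag{3}$$

This holds when $\rho_{ij}=O(|i-j|^{-\gamma})$, and it also covers spatial data. Stationarity is not required and the joint covariance may be singular. For instance, the coordinates of $Z_i$ may be independent standardized FARIMA$(0,d_k,0)$ sequences with $0\le d_k\le(1-\gamma)/2$, some of which give the principal scores of $X_i$.

*About the classes:* to ensure measurability, all classes of functions are taken countable. Let $N(\mathcal F,\varepsilon)$ be the largest number of members of $\mathcal F$ at mutual $L^1(Q)$ distances greater than $\varepsilon$, maximized over all probabilities $Q$. A class with values in $[-1,1]$ is of *type* $(a,V)$, where $a\ge e$ and $V\ge1$, if

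$$N(\mathcal F,\varepsilon)\le(a/\varepsilon)^V\quad\text{for }0<\varepsilon\le1.\tag{4}$$

Classes of sets of VC dimension $V$, and classes of functions whose subgraphs have VC dimension $V$, satisfy (4) with a universal $a$ (Haussler, 1995).

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $A$ and $\gamma$. For $t\ge1$ and $0<\mu\le1$ put $\ell=\ell(\mu)=\log(e/\mu)$ and

$$B(t,\mu)=\sqrt{tn\mu}+t+n\mu\sqrt{t\ell/n^\gamma}+(t/\ell)^{1/\gamma}.$$

A function has Hermite rank at least $m$ if $f-Pf$ is orthogonal to the polynomials of degree less than $m$. We then write $\sigma_n^2=n\sum_{k\le n}k^{-m\gamma}$.

The theorems rest on two lemmas. The first concerns a single function.

**Lemma 1** *Assume (3). Let $|f|\le1$ and $t\ge1$.*

*(i) If $P|f|\le\mu$, then $\|S(f)\|_t\le CB(t,\mu)$.*

*(ii) If $f$ has Hermite rank at least $m$, then $\|S(f)\|_t\le C'(\sigma_n\|f\|_2+1)$, where $C'$ depends only on $A,\gamma,t,m$.*

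The second replaces symmetrization. It says that a very rare member of a VC class, even one chosen after seeing the data, captures a number of observations that is bounded independently of $n$ and of the dimension.

**Lemma 2** *There is a universal constant $\kappa\ge1$ with the following property. Assume (3). Let $v\ge1$ and $0<\delta\le\min\{e^{-\kappa},(v^{1/\gamma}/n)^\kappa\}$. Let $\mathcal G$ be a class with values in $[0,1]$ such that $Pg\le\delta$ on $\mathcal G$ and $N(\mathcal G,\varepsilon)\le\varepsilon^{-v}$ for $\varepsilon\le\delta$. Then*

$$\mathbb P\Big(\sup_{g\in\mathcal G}\sum_{i=1}^ng(Z_i)>Cv^{1/\gamma}\Big)\le\delta^v.$$

Our main result is the following inequality.

**Theorem 3** *Assume (3). Let $\mathcal F$ be of type $(a,V)$, with $P|f|\le\mu\le1$ on $\mathcal F$. Then, for every $t\ge V\log(a/\mu)$,*

$$\mathbb P\Big(\sup_{f\in\mathcal F}|S(f)|>CB(t,\mu)\Big)\le e^{-t}.$$

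Integration in $t$ gives (1). Half-spaces provide a lower bound of the same form.

**Theorem 4** *Let the coordinates of $(Z_i)$ be independent copies of a stationary Gaussian sequence whose autocorrelation lies between $c_1k^{-\gamma}$ and $c_2k^{-\gamma}$ for $k\ge1$, where $c_1>0$. Let $0<\mu\le1/4$ and $1\le\log N\le n\mu$. Put $f_j(z)=1\{z_j>u\}$, with $u$ such that $Pf_j=\mu$. Then, for some $c>0$ depending only on $c_1,c_2,\gamma$,*

$$\mathbb E\max_{j\le N}|S(f_j)|\ge c\min\{n,B(\log N,\mu)\}.$$

This class is of type $(N,1)$. When $N\ge1/\mu$ it therefore attains the bound of Theorem 3, truncated at $n$, up to a constant. For $N=2^V$ it has VC dimension at most $V$, so in this range (1) is optimal up to a factor $C\ell^{1/\gamma}$. For fixed $\mu$ nothing is lost. In particular, the worst expected uniform deviation between frequencies and probabilities has exact order $\sqrt{V/n^\gamma}$ for $2\le V\le n^\gamma/4$.

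For the estimator we obtain the following bound.

**Theorem 5** *Assume (3) and $|Y|\le1$. Let $\mathcal W$ be a class of weights of type $(a,V)$, and let $u\ge0$. With probability at least $1-e^{-u}$, every $w\in\mathcal W$ with $\varphi_w>0$ satisfies*

$$
|\widehat r_w-r_w|\le C\left(\sqrt{\frac{t_w}{n\varphi_w}}+\sqrt{\frac{t_w\,\ell(\varphi_w)}{n^\gamma}}+\frac{(t_w/\ell(\varphi_w))^{1/\gamma}}{n\varphi_w}\right),\qquad t_w=u+V\log\frac a{\varphi_w}.
$$

Suppose that $V$ is fixed and that $a$ grows at most polynomially in $n$. Take $u=2\log n$ and $\varphi_w\ge1/n$. The third term is then dominated by the first, as one sees by treating $\varphi_w\le n^{-1/2}$ and $\varphi_w>n^{-1/2}$ separately. Hence, almost surely and uniformly in such $w$,

$$
\widehat r_w-r_w=O\left(\sqrt{\frac{\log n}{n\varphi_w}}+\sqrt{\frac{\log n\,\log(e/\varphi_w)}{n^\gamma}}\right).\tag{5}
$$

So the stochastic error vanishes uniformly under the condition $n\inf_w\varphi_w/\log n\to\infty$ of the independent case, for every $\gamma$. Here are two examples.

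- Let $K$ be Lipschitz on $\mathbb R_+$ and supported in $[0,1]$. Let $h\in[1/n,1]$, and let $x$ range over a set with covering numbers $O(\varepsilon^{-\nu})$, as in Benhenni et al. (2008). The weights form a class of type $(O(n),\nu+1)$.
- Let $K$ be nonincreasing, and let $d$ range over the Euclidean seminorms of the first $D$ basis coefficients of the curves. The weights are monotone functions of quadratic polynomials in $D$ variables, so $V=O(D^2)$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18). For fixed $D$, (5) holds simultaneously in $x$, $h$ and $d$, with no compactness assumption and no condition on the law of $X$. Both $h$ and $d$ may thus be data driven.

The two lemmas also extend the equicontinuity behind the Dehling–Taqqu theorem from half-lines to all VC classes, in both the central and the non-central regime.

**Theorem 6** *Let the infinite sequence $(Z_i)$ satisfy (3). Let $\mathcal F$ be of type $(a,V)$ and consist of functions of Hermite rank at least $m\ge1$. Then, for every $\varepsilon>0$,*

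$$\lim_{\eta\to0}\limsup_{n\to\infty}\mathbb P\Big(\sup_{f,g\in\mathcal F,\ P|f-g|\le\eta}|S(f)-S(g)|>\varepsilon\sigma_n\Big)=0.$$

*Consequently $S/\sigma_n$ converges weakly in $\ell^\infty(\mathcal F)$ whenever its finite dimensional distributions converge.*

For the finite dimensional limits, see Arcones (1994) and Düker et al. (2026).

Theorem 3 does not follow from covariance conditions, or even from tail bounds for each function. Draw a uniform non-vertical line in the plane over a field with $k$ elements, and then $n$ independent uniform points on that line. Functions of two different observations have correlation at most $1/k$. As $k\to\infty$, the moments of $S(f)$ tend to those of an independent sample, uniformly in $|f|\le1$, so the conclusion of Lemma 1(i) holds for large $k$. Yet the lines have VC dimension 2, each has probability $1/k$, and one of them contains the whole sample.

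We do not treat $\gamma=1$ or unbounded responses, and we leave open the exact powers of $\ell$ in (1). Theorem 4 concerns the inequality itself; it is not a minimax statement about regression.

## 4 Proofs

For $0\le\eta\le1$ let $T_\eta g(z)=\mathbb Eg(\sqrt\eta z+\sqrt{1-\eta}\,\xi)$, with $\xi$ standard Gaussian. Besides Dudley's entropy bound and Gaussian concentration (Ledoux and Talagrand, 1991), we use three facts about finite dimensional Gaussian vectors.

**(G1)** (Chen et al., 2015, Theorem 1.) If $W_1,\dots,W_s$ are standard and jointly Gaussian, with joint covariance at most $\lambda\,\mathrm{Id}$, then $\mathbb E\prod|g_i(W_i)|\le\prod\|g_i\|_\lambda$.

**(G2)** (Nelson, 1973.) $\|T_\eta g\|_2\le\|g\|_{1+\eta}$.

**(G3)** (Maurey and Pisier; see Pisier, 1986.) If $U,U'$ are independent standard vectors and the $F_g$ are finitely many smooth Lipschitz functions, then

$$\mathbb E\max_g|F_g(U)-\mathbb EF_g(U)|\le\frac\pi2\,\mathbb E\max_g|\langle\nabla F_g(U),U'\rangle|.$$

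**Proof of Lemma 1.** We replace $f$ by its conditional expectation given finitely many coordinates and pass to the limit, so the dimension may be assumed finite. The indices $i$ will be called sites.

Let $\varepsilon_0>0$ be a small constant, fixed in Step 3. The graph with edges $\{\rho_{ij}>\varepsilon_0\}$ has degree at most $A\varepsilon_0^{-1/\gamma}$, so it has a proper colouring with a bounded number of colours. By Minkowski's inequality we may assume that there are at most $n$ sites and that all $\rho_{ij}\le\varepsilon_0$.

Put $\bar f=(f-Pf)/2$ and let $\mu\in(0,1]$ satisfy $P\bar f^2\le\mu$. Let

$$\Lambda(\eta)=\|T_{\eta\wedge1}\bar f\|_2^2=\sum_{k\ge1}(\eta\wedge1)^k\|\bar f_k\|_2^2,$$

where the $\bar f_k$ are the Hermite components of $\bar f$. Take $q=4\lceil t/2\rceil$. For a nondecreasing $F\ge0$ define the subadditive functional

$$R(F)=\Big(qn\int_0^nF(x^{-\gamma})^2dx\Big)^{1/2}+\int_0^nF(qx^{-\gamma})\,dx.$$

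We shall prove that

$$\|S(\bar f)\|_{q/2}\le Cb,\qquad b=R(\sqrt\Lambda)+\sqrt{qn\mu}+q+(q/\ell)^{1/\gamma}.\tag{6}$$

Let us first deduce the lemma from (6). Put $M(\eta)=\mu^{1/(1+\eta\wedge1)}1\{\eta>1/\ell\}$. Then

$$\mu^{1/(1+\eta)}\le e\mu+M(\eta)\quad(\eta\le1),\qquad R(M)\le C\big(\sqrt{qn\mu}+(q/\ell)^{1/\gamma}\big).\tag{7}$$

Indeed, the two integrals in $R(M)$ are at most $2\mu+\ell^{1/\gamma}\mu^{2/(1+2^{-\gamma})}\le C\mu$ and $(q\ell)^{1/\gamma}\sqrt\mu\le C(q/\ell)^{1/\gamma}$.

In case (i), (G2) gives $\Lambda(\eta)\le\mu^{2/(1+\eta)}$ for $\eta\le1$. Since $\Lambda(\eta)/\eta$ is nondecreasing on $(0,1]$, we get $\sqrt{\Lambda(\eta)}\le e\mu\sqrt{\ell\eta}+M(\eta)$ for all $\eta$. Hence $b\le CB(t,\mu)$.

In case (ii) take $\mu=Pf^2$, which we may assume positive. Then $\Lambda(\eta)\le\mu(\eta\wedge1)^m$, and the Cauchy–Schwarz inequality gives $R(\sqrt\Lambda)\le C'\sigma_n\sqrt\mu$. This yields (ii).

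It remains to prove (6). For powers of two $p\le q$ put

$$\omega_p=c_\omega\big(p^{-\gamma/2}+(p/q)^{(1-\gamma)/2}\big),$$

where $c_\omega=c_\omega(\gamma)>0$ is small enough that $\sum_p\omega_p\le1/2$.

*Step 1: a summation inequality.* Let $s\le q$. For distinct sites $i_1,\dots,i_s$ put $\eta_\alpha=\sum_{\alpha'}\rho_{i_\alpha i_{\alpha'}}$, and let $\sum'$ denote the sum over such tuples. We claim that, for constants $c_\alpha\ge0$ and nondecreasing $F_\alpha\ge0$,

$$\sum{}'\prod_{\alpha\le s}\big(c_\alpha+F_\alpha(\eta_\alpha)\big)\le\prod_{\alpha\le s}C\big(nc_\alpha+R(F_\alpha)\big).\tag{8}$$

For $2\le p\le s$, let $u_\alpha(p)$ be the $(p-1)$th largest of the $\rho_{i_\alpha i_{\alpha'}}$ with $\alpha'\ne\alpha$. Write $p'=p/(p-1)$ and $|G|_k=\max_i(\sum_{j\ne i}G(\rho_{ij})^k)^{1/k}$. We first show that, for integers $1\le p_\alpha\le s$ and nondecreasing $G_\alpha\ge0$,

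$$\sum{}'\prod_\alpha G_\alpha(u_\alpha(p_\alpha))\le\prod_\alpha2e\,n^{1/p_\alpha}(s/p_\alpha)^{1-1/p_\alpha}|G_\alpha|_{p'_\alpha}.\tag{9}$$

When $p_\alpha=1$, both expressions involving $G_\alpha$ are read as 1.

We use a random order, as in Radhakrishnan (1997). Normalize so that $|G_\alpha|_{p'_\alpha}=1$. For a permutation $\pi$ of $\{1,\dots,s\}$ put

$$
J_\pi(i)=\prod_\alpha\Big[\frac1{2n}+\frac{p_\alpha}{2s}\sum_{\alpha':\,\pi(\alpha')<\pi(\alpha)}e^{-\pi(\alpha')p_\alpha/s}\,G_\alpha(\rho_{i_{\alpha'}i_\alpha})^{p'_\alpha}\Big],
$$

omitting the inner sum when $p_\alpha=1$. Summing over the $i_\alpha$ in decreasing order of $\pi(\alpha)$ gives $\sum'J_\pi\le1$.

Now fix a tuple and let $\pi$ be uniform. Consider $\alpha$ together with the $p_\alpha-1$ labels most correlated with it. Their smallest rank has mean $(s+1)/(p_\alpha+1)\le s/p_\alpha$, and it belongs to $\alpha$ with probability $1/p_\alpha$. In that event keep only $1/(2n)$ in the bracket. Otherwise keep only the term of the label of smallest rank among them. The expected logarithm of the bracket is then at least

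$$-\log(2e)-\frac{\log n}{p_\alpha}-\Big(1-\frac1{p_\alpha}\Big)\log\frac s{p_\alpha}+\log G_\alpha(u_\alpha(p_\alpha)).$$

Jensen's inequality bounds $\mathbb E_\pi J_\pi(i)$ from below, and summing over the tuples gives (9).

From now on $p$ is a power of two. Grouping the correlations by rank gives $\eta_\alpha\le\sum_{p\ge2}pu_\alpha(p)\le\max_{p\ge2}pu_\alpha(p)/\omega_p$. Therefore

$$F(\eta_\alpha)\le F(qn^{-\gamma})+\sum_{p\ge2}G^{(p)}(u_\alpha(p)),\qquad G^{(p)}(u)=F(pu/\omega_p)\,1\{pu/\omega_p>qn^{-\gamma}\}.$$

Note that $nF(qn^{-\gamma})\le R(F)$. By (3), the $k$th largest entry of a row of $(\rho_{ij})$ is at most $(A/k)^\gamma$. Comparing sums with integrals, we get

$$|G^{(p)}|_1\le A\Big(\frac p{q\omega_p}\Big)^{1/\gamma}R(F),\qquad qn\,|G^{(p)}|_2^2\le A\Big(\frac p{\omega_p}\Big)^{1/\gamma}R(F)^2.$$

Hölder's inequality and the definition of $\omega_p$ now give

$$
n^{1/p}\Big(\frac qp\Big)^{1-1/p}|G^{(p)}|_{p'}\le\Big(\frac{qn|G^{(p)}|_2^2}p\Big)^{1/p}\Big(\frac{q|G^{(p)}|_1}p\Big)^{1-2/p}\le C\Big(\frac pq\Big)^{(1-\frac2p)\frac{1-\gamma}{2\gamma}}R(F).
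$$

The right side sums to at most $CR(F)$ over $2\le p\le q$. Expanding the product in (8) and applying (9) to each term proves the claim.

*Step 2: sparse tuples.* The *load* of a set $I$ of sites is $\max_x\sum_{j\in I}\rho_{xj}$, the maximum being over all sites $x$. Put $\eta_i=\sum_{j\in I}\rho_{ij}$ and $D=\mathrm{diag}(\eta_i\mathrm{Id})$. The covariance of $(Z_i)_{i\in I}$ is $\mathrm{Id}+E$ with $-D\le E\le D$.

If the load is at most 1, we may write $Z_i=\sqrt{1-\eta_i}\,\xi_i+\sqrt{\eta_i}\,W_i$. Here the $\xi_i$ are independent standard vectors, independent of $W$, and $(\sqrt{\eta_i}W_i)$ has covariance $D+E\le2D$. When $\eta_i=0$ we take $W_i$ standard and independent of the rest. Conditioning on $W$ and using (G1), we obtain

$$\Big|\mathbb E\prod_{i\in I}g_i(Z_i)\Big|\le\prod_{i\in I}\|T_{\eta_i}g_i\|_2.\tag{10}$$

This plays the role of the diagram estimates of Taqqu (1977). For $g_i=\bar f$ the factor is $\sqrt{\Lambda(\eta_i)}$. For a higher power of $\bar f$ it is at most $e\mu+M(\eta_i)$, by (G2) and (7).

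Consider tuples $(i_1,\dots,i_k)$ with $k\le q$, repetitions allowed, whose support has load at most 1. The number of coincidence patterns with $k_1$ single sites and $k_2$ repeated sites is at most $2^kk_2^{k-k_1}/k_2!\le(2e)^kq^{k-k_1-k_2}$. We have $n\mu+R(M)\le Cb^2/q$. So by (8) and (10), each pattern contributes at most $(Cb)^{k_1}(Cb^2/q)^{k_2}$. Since $k_1+2k_2\le k$ and $q\le b$,

$$\sum_{\text{load}\,\le1}\Big|\mathbb E\prod_{\alpha\le k}\bar f(Z_{i_\alpha})\Big|\le(Cb)^k.\tag{11}$$

*Step 3: clusters.* Let $\tau_*$ be the smallest power of two not less than $\ell$, and let $\tau\in\{1,2,4,\dots,\tau_*\}$. A $(p,\tau)$-*cluster* is a set of $p$ sites $j$ that satisfy $\rho_{xj}\ge\tau\omega_p/p$ for a common site $x$. A set of at most $q$ sites containing no cluster of level $\tau$ has load at most $\sum_p\tau\omega_p\le\tau/2$.

Given a set $I$ of at most $q$ sites, remove clusters of level $\tau_*$ as long as possible, following a fixed rule. Do the same with level $\tau_*/2$, and so on down to level 1. Let $I_\tau$ be the union of the clusters removed at level $\tau$, and let $I^*=\bigcup_\tau I_\tau$. Then $I\setminus I^*$ has load at most $1/2$.

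For $\tau<\tau_*$ the set $I_\tau$ has load at most $\tau$, so (G1) gives $\mathbb E\prod_{I_\tau}\bar f(Z_i)^2\le\mu^{|I_\tau|/(2\tau)}$. Let $\theta_\tau=c_\theta(\tau^{-\gamma/2}+\sqrt{\tau/\tau_*})$, with $c_\theta=c_\theta(\gamma)\in(0,1]$ such that $\sum\theta_\tau\le1$. By Hölder's inequality and $|\bar f|\le1$,

$$\Big\|\prod_{i\in I^*}\bar f(Z_i)\Big\|_2\le\prod_\tau w_\tau^{|I_\tau|},\qquad w_\tau=\mu^{\theta_\tau/(4\tau)}\ \ (\tau<\tau_*),\qquad w_{\tau_*}=1.$$

Suppose that a $(p,\tau)$-cluster exists. Then (3) gives $\tau\le Cp^{1-\gamma/2}$, and the inequality $\omega_p/p\le\varepsilon_0$ forces $p$ to be large. We fix $\varepsilon_0$ so small that necessarily $p\ge2$ and $\tau^{1+\gamma/2}\le Cp^{1-\gamma^2/4}\le c_\theta p/4$. It follows that

$$w_\tau^p\le\mu\big(C(\tau/\ell)^{1+1/\gamma}\big)^p.$$

Indeed, for $\tau<\tau_*$ the first part of $\theta_\tau$ supplies the factor $\mu$, and the second supplies $(Ce^{-c\sqrt{\ell/\tau}})^p$. For $\tau=\tau_*$ we have $p\ge\ell$, whence $1\le\mu e^p$.

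By (3) there are at most $n\big(eAp^{-1}(p/(\tau\omega_p))^{1/\gamma}\big)^p$ clusters of type $(p,\tau)$. Put $y_p=p^{-1}(p/(\ell\omega_p))^{1/\gamma}$. The two parts of $\omega_p$ give $y_p\le Cp^{2/\gamma}$ and $y_p\le Cb/q$. Let $\zeta=q/(C_0b)\le1$, with $C_0$ a large constant. Then

$$\sum_{\text{clusters}}(\zeta w_\tau)^p\le n\mu\sum_{p\ge2}(C\zeta y_p)^p\le n\mu\sum_{p\ge2}(C\zeta p^{2/\gamma})^2\,2^{2-p}\le Cn\mu\zeta^2\le Cq.$$

Summing over all the sets that occur as some $I^*$, we obtain

$$\sum_{I^*}\zeta^{|I^*|}\Big\|\prod_{i\in I^*}\bar f(Z_i)\Big\|_2\le\prod_{\text{clusters}}\big(1+(\zeta w_\tau)^p\big)\le e^{Cq}.\tag{12}$$

*Step 4: conclusion.* The integer $q/2$ is even. Expand $\mathbb ES(\bar f)^{q/2}$ as a sum over tuples. For a tuple with support $I$, let $L=\{\alpha:i_\alpha\in I^*\}$.

Fix $L$ and $(i_\alpha)_{\alpha\in L}$, which determines $I^*$. The compatible choices of the remaining indices have supports of load at most $1/2$, so the union of two such supports has load at most 1. Apply the Cauchy–Schwarz inequality, and then (11) with $k=q-2|L|$. These choices contribute in total at most

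$$\Big\|\prod_{i\in I^*}\bar f(Z_i)\Big\|_2\,(Cb)^{q/2-|L|}.$$

At most $q^{|L|}\le(C_0b)^{|L|}\zeta^{|I^*|}$ tuples $(i_\alpha)_{\alpha\in L}$ have a given support $I^*$. Summing by (12), and then over $L$, gives $\mathbb ES(\bar f)^{q/2}\le(Cb)^{q/2}$. This is (6). □

**Proof of Lemma 2.** Let $\kappa$ be a large universal constant and $s=\lceil\kappa v\rceil$. Call a set $I$ of $s$ sites *good* if $\sum_{j\in I}\rho_{ij}\le1/2$ for every $i\in I$. Steps 1 and 2 show that, for good $I$,

$$\mathbb P\big(\exists g\in\mathcal G:\ g(Z_i)>\delta^{1/8}\text{ for all }i\in I\big)\le\delta^{s/500}.\tag{13}$$

The constants in these two steps are universal.

By monotone convergence we may assume that $\mathcal G$ is finite. Replacing each $g$ by its conditional expectation given finitely many coordinates preserves $Pg$. It also preserves the packing bound, because the $L^1(Q)$ distance of two conditional expectations is at most the $L^1(Q\otimes P)$ distance of the functions. By martingale convergence and Fatou's lemma, we may thus assume that the dimension is finite.

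The covariance of $(Z_i)_{i\in I}$ is $\mathrm{Id}+E$ with $\|E\|\le1/2$. So we may write $Z_i=(\xi_i+W_i)/\sqrt2$ with $W=(\mathrm{Id}+2E)^{1/2}U$, where $\xi$ and $U$ are independent standard vectors. Let $Q_z$ be the law of $(\xi_i+z)/\sqrt2$. Given $W$, the $Z_i$ are independent with laws $Q_{W_i}$.

*Step 1: every $g$ remains rare under half of the conditional laws.* We have $\nabla_zQ_zg=\mathbb E[\xi_i\,g((\xi_i+z)/\sqrt2)]$. Write $x=Q_zg$. Jensen's inequality under the density $g/x$ gives $\exp(\theta|\nabla_zQ_zg|/x)\le e^{\theta^2/2}/x$ for all $\theta>0$. Hence

$$|\nabla_zQ_zg|\le x\sqrt{2\log(1/x)}.\tag{14}$$

Let $\psi(x)=\sqrt{\log(4/(x+\delta))}$ on $[0,1]$. This function is decreasing and convex, with $|\psi'|\le1/(2\delta)$ and $|\psi''|\le1/(2\delta^2)$. Since $y\sqrt{\log(4/y)}$ increases on $(0,2]$, (14) shows that $z\mapsto\psi(Q_zg)$ is 1-Lipschitz.

For two members $g,g'$, both $|Q_z(g-g')|$ and $|\nabla_zQ_z(g-g')|$ are at most $(Q_z|g-g'|)^{1/2}$. Therefore

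$$|\nabla_z\psi(Q_zg)-\nabla_z\psi(Q_zg')|\le\delta^{-2}(Q_z|g-g'|)^{1/2}.$$

Put $F_g(U)=s^{-1}\sum_{i\in I}\psi(Q_{W_i}g)$ and $\bar Q=s^{-1}\sum_{i\in I}Q_{W_i}$. Then

$$|\nabla F_g|\le\sqrt{2/s},\qquad|\nabla F_g-\nabla F_{g'}|\le\sqrt{2/s}\ \delta^{-2}(\bar Q|g-g'|)^{1/2}.$$

The packing hypothesis holds for every probability, in particular for the random measure $\bar Q$. So for each $U$ and each $\varepsilon\le1$, the vectors $\sqrt{s/2}\,\nabla F_g(U)$ lie in the unit ball and are covered by $(\varepsilon^2\delta^4)^{-v}$ balls of radius $\varepsilon$. Put $\lambda=\log(1/\delta)$. By (G3) and Dudley's bound, applied conditionally on $U$,

$$\mathbb E\max_g|F_g-\mathbb EF_g|\le C\sqrt{v\lambda/s}\le0.1\sqrt\lambda.$$

By convexity, $\mathbb EF_g\ge\psi(\delta)\ge\sqrt\lambda$. Thus $\min_gF_g$ has mean at least $0.9\sqrt\lambda$, and it is $\sqrt{2/s}$-Lipschitz. By Gaussian concentration it is at least $0.8\sqrt\lambda$ outside an event of probability at most $\delta^{s/400}$.

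Since $\psi\le1.1\sqrt\lambda$, outside that event every $g$ has $\psi(Q_{W_i}g)\ge\sqrt\lambda/2$ for at least $s/2$ sites $i$. At these sites $Q_{W_i}g\le4\delta^{1/4}$.

*Step 2: conditional symmetrization.* Fix such a $W$ and a set $J\subset I$ with $k=|J|\ge s/2$. Put $\tau=\delta^{1/8}$. Let $p_J$ be the conditional probability that some $g$ satisfies both $Q_{W_i}g\le4\delta^{1/4}$ and $g(Z_i)>\tau$ for all $i\in J$.

We use a large ghost sample, as in Devroye (1982). Let $M=\lceil\delta^{-1/4}\rceil$. Draw independent points $Z_{ij}\sim Q_{W_i}$ for $i\in J$ and $j\le M$. Select one point $Z_{ij_i}$ uniformly and independently in each row.

With probability $p_J$ the selected points admit such a $g$. Take the first one. Its sum over the unselected points has conditional mean at most $4k$. So, with probability at least $p_J/2$, some $g$ satisfies

$$\sum_{i,j}g(Z_{ij})\le9k\quad\text{and}\quad g(Z_{ij_i})>\tau\ \text{ for all }i\in J.$$

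Condition on the array $(Z_{ij})$. Take a $\delta$-net of $\mathcal G$ for the $L^1$ norm of its empirical measure, with at most $\delta^{-v}$ points. The net point $g'$ close to $g$ satisfies $\sum_{i,j}|g-g'|(Z_{ij})\le kM\delta\le k\tau/4$. Hence $\sum_{i,j}g'(Z_{ij})\le10k$, and $g'(Z_{ij_i})>\tau/2$ in at least $k/2$ rows.

For a fixed $g'$ with sum at most $10k$, these row events are independent, and their probabilities add up to at most $20k/(\tau M)\le20k\delta^{1/8}$. Chernoff's bound gives

$$p_J\le2\delta^{-v}(40e\,\delta^{1/8})^{k/2}.$$

Summing over $J$, the left side of (13) is at most $\delta^{s/400}+2^{s+1}\delta^{-v}(40e\,\delta^{1/8})^{s/4}$. Since $v\le s/\kappa$ and $\delta\le e^{-\kappa}$, this is at most $\delta^{s/500}$ for large $\kappa$.

*Step 3: the whole sample.* Let $k=\lceil C_1s^{1/\gamma}\rceil$ with $C_1\ge2$. We may assume $k\le n$, since otherwise the lemma is trivial. By (3), the row sums of $(\rho_{ij})$ within any set of $k$ sites are at most $Ck^{1-\gamma}$. So for a uniform $2s$-subset of such a set,

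$$\mathbb E\sum_{i,j}\rho_{ij}\le Cs^2k^{-\gamma}\le s/4,$$

provided that $C_1$ is large. With probability at least $1/2$ this sum is at most $s/2$, and then the $s$ sites with the smallest row sums form a good set. Hence any $k$ sites contain at least $8^{-s}\binom ks$ good sets.

If some $g$ exceeds $\delta^{1/8}$ at $k$ sites, the event in (13) therefore occurs for at least $8^{-s}\binom ks$ good sets. By Markov's inequality, this has probability at most

$$8^s\binom ns\binom ks^{-1}\delta^{s/500}\le\Big(\frac{8en}k\,\delta^{1/500}\Big)^s\le\delta^{s(1/500-5/\kappa)}\le\delta^v.$$

Here we used $n/k\le\delta^{-1/\kappa}$, $8e\le\delta^{-4/\kappa}$ and $\kappa\ge3000$. Outside this event, every $g$ satisfies $\sum_ig(Z_i)\le k+n\delta^{1/8}\le Cv^{1/\gamma}$. □

**Proof of Theorem 3.** Put $v=t/\ell\ge V$ and $L=n/v^{1/\gamma}$. Since $|S(f)|\le2n$, we may assume $L>1$.

Let $\delta_j=\exp(-2^j\ell)$ for $j\ge0$. For $\varepsilon\le\delta_0$ we have $V\log(a/\varepsilon)\le t+v\log(1/\varepsilon)\le2v\log(1/\varepsilon)$, so $N(\mathcal F,\varepsilon)\le\varepsilon^{-2v}$. Let $\pi_jf$ be a nearest point to $f$ in a maximal $\delta_j$-separated subset of $\mathcal F$ for the $L^1(P)$ distance. Let $J$ be the first index with $\delta_J\le\min(e^{-\kappa},L^{-\kappa})$. We write

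$$S(f)=S(\pi_0f)+\sum_{j=1}^JS(\pi_jf-\pi_{j-1}f)+S(f-\pi_Jf).$$

To treat the last term, let $\mathcal G=\{|f-\pi_Jf|/2:f\in\mathcal F\}$. For any $Q$ and $\varepsilon\le\delta_J$, classify $f$ by $\pi_Jf$ and by its nearest point in an $\varepsilon$-net for $L^1(Q)$. This splits $\mathcal G$ into at most $\varepsilon^{-4v}$ parts of diameter at most $\varepsilon$. So Lemma 2 applies with $4v$ and $\delta_J$. As $n\delta_J\le v^{1/\gamma}$, we obtain

$$\sup_f|S(f-\pi_Jf)|\le Cv^{1/\gamma}\tag{15}$$

outside an event of probability at most $\delta_J^{4v}\le e^{-4t}$.

At level $j\ge1$ there are at most $\exp(2^{j+2}t)$ functions $(\pi_jf-\pi_{j-1}f)/2$. They are bounded by 1 and have $L^1(P)$ norm at most $\delta_{j-1}$. Apply Lemma 1(i) and Markov's inequality to them at order $2^{j+3}t$, and to the functions $\pi_0f$ at order $8t$. Outside an event of probability at most $\sum_{j\ge0}\exp(-2^{j+2}t)\le2e^{-4t}$,

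$$\sup_f|S(\pi_Jf)|\le CB(t,\mu)+C\sum_{j=1}^JB(2^{j+3}t,\delta_{j-1}).$$

We have $\delta_{j-1}\le\mu\exp(-2^{j-1})$ and $2^{j-1}\ell\le\ell(\delta_{j-1})\le2^j\ell$. So the right side is at most $CB(t,\mu)+C2^J(t+v^{1/\gamma})$.

The definition of $J$ gives $2^J\le C(1+\ell^{-1}\log L)$. If $L\le e^{4\ell}$, then $2^J\le C$. Otherwise $\mu\ge L^{-1/4}$, and

$$2^J(t+v^{1/\gamma})\le Cv^{1/\gamma}\log L\le Cv^{1/\gamma}\mu\ell L^{1-\gamma/2}=Cn\mu\sqrt{t\ell/n^\gamma}.$$

In both cases the total is at most $CB(t,\mu)$. The exceptional probability is at most $3e^{-4t}\le e^{-t}$. □

**Proof of Theorem 4.** Let $S=S(f_1)$, and let $q$ be an even integer with $2\le q\le2n\mu$. We first show that

$$\|S\|_q\ge c\min\{n,B(q,\mu)\}.\tag{16}$$

The expectation of a supermodular function of a Gaussian vector with fixed marginals is nondecreasing in each correlation (Müller, 2001). A convex function of $\sum_i1\{x_i>u\}$ is supermodular. So decreasing the correlations can only decrease $\|S\|_q$.

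Compare first with independent variables. All the central moments of a Bernoulli variable of mean $\mu\le1/2$ are nonnegative. Hence

$$\mathbb ES^q\ge\binom n{q/2}\,q!\,\big(\mu(1-\mu)/2\big)^{q/2}\ge(cqn\mu)^{q/2}.$$

As $q\le2n\mu$, this accounts for the first two terms of $B$.

Next let $1\le L\le n$ and $\theta=\min(c_1,1/2)L^{-\gamma}$. Compare with the vector whose first $L$ entries are $\sqrt\theta\,U+\sqrt{1-\theta}\,\xi_i$ and whose other entries are $\xi_i$, where $U$ and the $\xi_i$ are independent $N(0,1)$. Conditioning on $U$ gives

$$\|S\|_q\ge L\|g(U)-\mu\|_q,\qquad g(y)=\Phi\big((\sqrt\theta y-u)/\sqrt{1-\theta}\big),$$

where $\Phi$ is the normal distribution function. We shall use $c\ell\le u^2\le2\ell$ and $\mathbb P(U\ge C\sqrt q)^{1/q}\ge c$.

For the fourth term of $B$ we may assume $q\ge\ell$, since otherwise it is less than 1. Take $L=\lfloor\min\{n,(q/\ell)^{1/\gamma}\}\rfloor$. Then $u/\sqrt\theta\le C\sqrt q$, and $g-\mu\ge1/4$ beyond $u/\sqrt\theta$. Hence $\|S\|_q\ge cL$.

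If $q\ell>n^\gamma$, the third term is at most $\mu(q\ell)^{1/\gamma}\le C(q/\ell)^{1/\gamma}$. Otherwise take $L=n$, so that $\theta q\ell\le1$. On $[0,\sqrt q]$ we then have $g'\ge c\sqrt\theta e^{-u^2/2}\ge c\mu\sqrt{\theta\ell}$. So one of $g(\sqrt q)-\mu$ and $\mu-g(0)$ is at least $c\mu\sqrt{\theta q\ell}$. Since $g$ is increasing, $\|S\|_q\ge cn\mu\sqrt{q\ell/n^\gamma}$. This proves (16).

Lemma 1(i), the bound $|S|\le n$ and (16) give $\|S\|_{2q}\le C\|S\|_q$. By the Paley–Zygmund inequality, $\mathbb P(|S|\ge\|S\|_q/2)\ge e^{-C_2q}$ for some $C_2\ge1$. Let $q$ be the largest even integer not exceeding $\max(2,C_2^{-1}\log N)$. The $S(f_j)$ are independent copies of $S$, so with probability at least $c$ one of them has absolute value at least $\|S\|_q/2$. Since $q\ge c\log N$, the theorem follows from (16). □

**Proof of Theorem 5.** For $j\ge0$, the classes $\{w(X):\varphi_w\le e^{-j}\}$ and $\{Yw(X):\varphi_w\le e^{-j}\}$ are of type $(a,V)$. Apply Theorem 3 to both, with $\mu=e^{-j}$ and $t_j=u+j+2+V\log(ae^j)$. The exceptional probabilities add up to less than $e^{-u}$.

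If $e^{-j-1}<\varphi_w\le e^{-j}$, then $t_j\le3t_w$. Since $|\widehat r_w|\le1$, the identity (2) gives

$$|\widehat r_w-r_w|\le\frac{CB(t_w,\varphi_w)}{n\varphi_w}.$$

The left side is at most 2, so the term $t_w/(n\varphi_w)$ is absorbed by its square root. □

**Proof of Theorem 6.** Here the constants also depend on $a,V,m$. We have $N(\mathcal F,\varepsilon)\le\varepsilon^{-2V}$ for $\varepsilon\le1/a$. Take $\eta=2^{-j_0}\le1/a$. Let $\pi_j$ now denote the projection on a maximal $2^{-j}$-separated subset of $\mathcal F$ in $L^1(P)$, and let $J$ be the first index with $2^{-J}\le n^{-\kappa}$. As in (15), Lemma 2 gives $\sup_f|S(f-\pi_Jf)|\le C$ with probability tending to 1.

For $j_0<j\le J$ consider the differences $\pi_jf-\pi_{j-1}f$. For $j=j_0$ consider the differences $\pi_{j_0}f-\pi_{j_0}g$ with $P|f-g|\le\eta$. At level $j$ there are at most $2^{4Vj}$ of them. They have Hermite rank at least $m$ and $L^2(P)$ norm at most $C2^{-j/2}$.

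By Lemma 1(ii) with $t=16\kappa V$, the expected maximum of $|S|$ at level $j$ is at most $C2^{j/(4\kappa)}(\sigma_n2^{-j/2}+1)$. The sum over $j_0\le j\le J$ is at most $C(\sigma_n\eta^{1/4}+n^{1/4})$. Since $\sigma_n\ge\sqrt n$, the first assertion follows. The second is then standard, because $\mathcal F$ is totally bounded in $L^1(P)$ (van der Vaart and Wellner, 1996, Section 1.5). □

## References

[1] T. M. Adams and A. B. Nobel, *Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling*, Ann. Probab. **38** (2010), 1345–1367.

[2] N. Alon, D. Haussler and E. Welzl, *Partitioning and geometric embedding of range spaces of finite Vapnik–Chervonenkis dimension*, Proc. 3rd Symp. Comput. Geom. (1987), 331–340.

[3] M. A. Arcones, *Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors*, Ann. Probab. **22** (1994), 2242–2274.

[4] J.-M. Bardet and D. Surgailis, *Moment bounds and central limit theorems for Gaussian subordinated arrays*, J. Multivariate Anal. **114** (2013), 457–473.

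[5] K. Benhenni, S. Hedli-Griche, M. Rachdi and P. Vieu, *Consistency of the regression estimator with functional data under long memory conditions*, Statist. Probab. Lett. **78** (2008), 1043–1049.

[6] J. Beran, *Statistics for long-memory processes*, Chapman and Hall, New York, 1994.

[7] J. Buchsteiner, *The function-indexed sequential empirical process under long-range dependence*, Bernoulli **24** (2018), 2154–2175.

[8] W.-K. Chen, N. Dafnis and G. Paouris, *Improved Hölder and reverse Hölder inequalities for Gaussian random vectors*, Adv. Math. **280** (2015), 643–689.

[9] N. Deb and D. Mukherjee, *Trade-off between dependence and complexity for nonparametric learning: an empirical process approach*, arXiv:2401.08978, 2024.

[10] H. Dehling and M. S. Taqqu, *The empirical process of some long-range dependent sequences with an application to U-statistics*, Ann. Statist. **17** (1989), 1767–1783.

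[11] L. Devroye, *Bounds for the uniform deviation of empirical measures*, J. Multivariate Anal. **12** (1982), 72–79.

[12] M.-C. Düker, M. D. Ruiz-Medina and P. Zoubouloglou, *A Dobrushin–Major–Taqqu theorem for Hilbert space-valued random variables*, arXiv:2611.06011, 2026.

[13] U. Einmahl and D. M. Mason, *Uniform in bandwidth consistency of kernel-type function estimators*, Ann. Statist. **33** (2005), 1380–1403.

[14] F. Ferraty and P. Vieu, *Nonparametric functional data analysis: Theory and practice*, Springer, New York, 2006.

[15] D. Haussler, *Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension*, J. Combin. Theory Ser. A **69** (1995), 217–232.

[16] L. Kara-Zaitri, A. Laksaci, M. Rachdi and P. Vieu, *Uniform in bandwidth consistency for various kernel estimators involving functional data*, J. Nonparametr. Stat. **29** (2017), 85–107.

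[17] M. Ledoux and M. Talagrand, *Probability in Banach spaces*, Springer, Berlin, 1991.

[18] D. Milesis and G. Zheng, *$L^p$ maximal inequalities for Gaussian subordination with applications to Breuer–Major–Donsker principles*, arXiv:2610.09404, 2026.

[19] A. Müller, *Stochastic ordering of multivariate normal distributions*, Ann. Inst. Statist. Math. **53** (2001), 567–575.

[20] E. Nelson, *The free Markoff field*, J. Funct. Anal. **12** (1973), 211–227.

[21] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. **1206**, Springer, 1986, 167–241.

[22] J. Radhakrishnan, *An entropy proof of Bregman's theorem*, J. Combin. Theory Ser. A **77** (1997), 161–164.

[23] M. Talagrand, *Sharper bounds for Gaussian and empirical processes*, Ann. Probab. **22** (1994), 28–76.

[24] M. S. Taqqu, *Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence*, Z. Wahrsch. Verw. Gebiete **40** (1977), 203–238.

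[25] A. W. van der Vaart and J. A. Wellner, *Weak convergence and empirical processes*, Springer, New York, 1996.

[26] V. N. Vapnik and A. Ya. Chervonenkis, *On the uniform convergence of relative frequencies of events to their probabilities*, Theory Probab. Appl. **16** (1971), 264–280.

[27] B. Yu, *Rates of convergence for empirical processes of stationary mixing sequences*, Ann. Probab. **22** (1994), 94–116.
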